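# PROJECTION METHOD WITH INERTIAL STEP FOR MONOTONE EQUATIONS: A SHORT PROOF OF CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ibrahim, Kumam, Sun, Chaipunya and Abubakar proposed an inertial three-term projection method for monotone equations with convex constraints in $\mathbb R^n$. Their main theorem states that, if the mapping is monotone and Lipschitz continuous and a solution exists, then every infinite sequence of iterates converges to a solution. We give a short, self-contained proof for the same algorithm and the same range of parameters, with continuity in place of Lipschitz continuity. The proof rests on two facts: the three-term direction always equals the negative residual, and one explicit energy decreases at every iteration. It needs no lemma on recursive sequences and no quantitative estimate of the step size.

*2020 Mathematics Subject Classification.* 65H10, 47H05, 65K05.

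*Key words and phrases.* Monotone equations, inertial algorithm, projection method, derivative-free method, Lyapunov function.

## 1. Introduction

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm of $\mathbb R^n$, and $\Omega\subseteq\mathbb R^n$ is nonempty, closed and convex. Let $T:\mathbb R^n\to\mathbb R^n$ be continuous and monotone, the latter meaning that
$$\langle T(x)-T(y),x-y\rangle\ge0\qquad\text{for all }x,y\in\mathbb R^n.$$
We consider the problem
$$\text{find } w\in\Omega\ \text{ with }\ T(w)=0, \tag{1}$$
and write $S$ for its set of solutions.

Many derivative-free methods for (1) descend from the hyperplane projection technique of Solodov and Svaiter [7]. A line search finds a hyperplane separating the current point from $S$, and the method then moves towards that hyperplane. Gao and He [3] paired this technique with a three-term direction of conjugate gradient type. The usual analysis of such a method proves a descent property, bounds the directions, and then examines the last rejected trial step. Hamiss, Alshahrani and Syed [4] give a recent example. It is known that methods of this family can converge without Lipschitz continuity [7, 4].

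Inertial extrapolation goes back to Polyak [6]. Alvarez and Attouch [1] analysed it for monotone operators under the condition $\sum_k\alpha_k\|w_k-w_{k-1}\|^2<\infty$, where $w_k$ are the iterates and $\alpha_k\le\alpha<1$ are the inertial parameters. Their idea was to track the positive part of the increments of the squared distance to a solution. Alves, Geremia and Marcavillaca [2, Theorem 2.2] treat an abstract inertial hyperplane method by combining the resulting lemma on real sequences with Opial's lemma. In that approach, one must still prove separately that cluster points are solutions.

Ibrahim, Kumam, Sun, Chaipunya and Abubakar [5] added an inertial step to the method of [3]. Their main result [5, Theorem 3.4] assumes that $S\neq\emptyset$ and that $T$ is monotone and Lipschitz continuous. It states that an infinite sequence of iterates satisfies $\liminf_k\|T(w_k)\|=0$ and converges to a point of $S$. We prove this without the Lipschitz assumption, shortening each part of the usual analysis.

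- **The direction.** The second and third terms of the direction in [5] cancel at every iteration. This identity, which we have not seen recorded, replaces the descent and boundedness estimates.
- **The inertia.** A convex combination of two inequalities gives a nonincreasing energy. This energy yields boundedness, the vanishing of the trial steps, and convergence of the whole sequence, so neither of the two auxiliary lemmas above is needed.
- **The line search.** By continuity, one fixed step size passes the test near any point where $T\ne0$. Rejected steps need not be estimated.

Inequality (12) below is the standard hyperplane estimate in the manner of [7], and it also appears in [5, Lemma 3.1]. The energy repackages the positive-part idea of [1], and the continuity argument is a familiar one for Armijo-type searches. All three are proved here in full.

Section 2 states the algorithm and identifies its direction. Section 3 proves convergence.

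## 2. Preliminaries and algorithm

We use two elementary facts. Expanding both sides shows that, for $x,y\in\mathbb R^n$ and $t\in\mathbb R$,
$$\|x+t(x-y)\|^2=\|x\|^2+t\big(\|x\|^2-\|y\|^2\big)+t(1+t)\|x-y\|^2. \tag{2}$$
The nearest-point projection $P_\Omega$ is nonexpansive and fixes the points of $\Omega$, so
$$\|P_\Omega(x)-z\|\le\|x-z\|\qquad(x\in\mathbb R^n,\ z\in\Omega). \tag{3}$$

The following is Algorithm 2.3 of [5]. We label the two starting points $w_{-1},w_0$, so that the iteration $k=0$ is defined. We also allow the tolerance to be zero.

**Algorithm 2.1.**

**(Step 0)** Take $w_{-1},w_0\in\Omega$, $\ \alpha,\zeta\in(0,1)$, $\ \sigma>0$, $\ \gamma\in(0,2)$ and $Tol\in[0,1)$. Put $k=0$.

**(Step 1)** Pick any $\alpha_k$ with
$$0\le\alpha_k\le\alpha,\qquad k^2\alpha_k\|w_k-w_{k-1}\|^2\le1. \tag{4}$$

**(Step 2)** Put $v_k=w_k+\alpha_k(w_k-w_{k-1})$.

**(Step 3)** Stop if $T(v_k)=0$ or $\|T(v_k)\|<Tol$. Otherwise put $p_0=-T(v_0)$ if $k=0$, and for $k\ge1$ put
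$$p_k=-T(v_k)+\beta_kp_{k-1}+\lambda_kT(v_{k-1}), \tag{5}$$
where
$$\beta_k=-\frac{\langle T(v_k),T(v_{k-1})\rangle}{\langle T(v_{k-1}),p_{k-1}\rangle},\qquad \lambda_k=\frac{\langle T(v_k),p_{k-1}\rangle}{\langle T(v_{k-1}),p_{k-1}\rangle}. \tag{6}$$

**(Step 4)** Put $u_k=v_k+\theta_kp_k$, where $\theta_k$ is the largest $\theta\in\{1,\zeta,\zeta^2,\dots\}$ satisfying
$$-\langle T(v_k+\theta p_k),p_k\rangle\ge\sigma\theta\,\|T(v_k+\theta p_k)\|\,\|p_k\|^2. \tag{7}$$

**(Step 5)** Stop if $u_k\in\Omega$ and $\|T(u_k)\|\le Tol$. Otherwise put
$$w_{k+1}=P_\Omega\big[v_k-\gamma\eta_kT(u_k)\big],\qquad \eta_k=\frac{\langle T(u_k),v_k-u_k\rangle}{\|T(u_k)\|^2}, \tag{8}$$
increase $k$ by one, and return to Step 1.

As in [5], the convergence statement concerns a run that produces an infinite sequence $\{w_k\}$. In such a run every $\eta_k$ is defined, so $T(u_k)\neq0$. Remark 2 discusses the other runs.

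**Lemma 2.2.** *Every direction computed by Algorithm 2.1 is $p_k=-T(v_k)$.*

*Proof.* This holds for $k=0$. If $p_{k-1}=-T(v_{k-1})$, then (6) gives $\beta_k=\lambda_k$, and the last two terms of (5) cancel. $\square$

**Remark 1.** By Lemma 2.2, the test (7) reads $\Phi(v_k,\theta)\ge0$, where
$$\Phi(v,\theta)=\langle T(v-\theta T(v)),T(v)\rangle-\sigma\theta\,\|T(v-\theta T(v))\|\,\|T(v)\|^2 .$$
The function $\Phi$ is continuous because $T$ is, and $\Phi(v,0)=\|T(v)\|^2$. Hence
$$T(v)\neq0\quad\Longrightarrow\quad\Phi(v,\zeta^i)>0\ \text{ for some integer } i\ge0. \tag{9}$$
In particular, Step 4 ends after finitely many trials.

## 3. Convergence analysis

Our assumptions are the following.

**(A1)** $S\neq\emptyset$.

**(A2)** $T$ is monotone and continuous on $\mathbb R^n$.

**Lemma 3.1.** *Assume (A1) and (A2), and let $\{w_k\}$ be an infinite sequence generated by Algorithm 2.1. For $z\in S$ write $a_k=\|w_k-z\|^2$, and for $k\ge1$ put*
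$$d_k=\max\{a_k-a_{k-1},0\},\qquad E_k(z)=(1-\alpha)a_k+\alpha d_k+\frac4k .$$
*Then, with $c=\gamma(2-\gamma)\sigma^2>0$, we have for all $k\ge1$*
$$(1-\alpha)\|w_k-z\|^2\le E_k(z)\le\|w_k-z\|^2+\frac4k \tag{10}$$
*and*
$$E_{k+1}(z)\le E_k(z)-(1-\alpha)\,c\,\|v_k-u_k\|^4. \tag{11}$$

*Proof.* The bounds (10) follow from $0\le d_k\le a_k$.

Since $v_k-u_k=-\theta_kp_k$, multiplying (7) at $\theta=\theta_k$ by $\theta_k/\|T(u_k)\|$ gives
$$\eta_k\|T(u_k)\|\ge\sigma\|v_k-u_k\|^2\ge0 .$$
Monotonicity and $T(z)=0$ give $\langle T(u_k),u_k-z\rangle\ge0$, that is,
$$\langle T(u_k),v_k-z\rangle\ge\eta_k\|T(u_k)\|^2.$$
By (8), (3) and these two inequalities,
$$
\begin{aligned}
a_{k+1}&\le\|v_k-z-\gamma\eta_kT(u_k)\|^2\\
&\le\|v_k-z\|^2-\gamma(2-\gamma)\eta_k^2\|T(u_k)\|^2\\
&\le\|v_k-z\|^2-c\|v_k-u_k\|^4 .
\end{aligned}\tag{12}
$$
By (2) and (4),
$$\|v_k-z\|^2=a_k+\alpha_k(a_k-a_{k-1})+\alpha_k(1+\alpha_k)\|w_k-w_{k-1}\|^2\le a_k+\alpha d_k+\frac2{k^2}.$$
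Substituting this into (12) gives
$$a_{k+1}\le a_k+\alpha d_k+\frac2{k^2}-c\|v_k-u_k\|^4,\qquad\text{and hence}\qquad d_{k+1}\le\alpha d_k+\frac2{k^2}.$$
Add these two inequalities with weights $1-\alpha$ and $\alpha$:
$$(1-\alpha)a_{k+1}+\alpha d_{k+1}\le(1-\alpha)a_k+\alpha d_k+\frac2{k^2}-(1-\alpha)c\|v_k-u_k\|^4 .$$
Since $\frac2{k^2}\le\frac4k-\frac4{k+1}$ for $k\ge1$, this proves (11). $\square$

**Theorem 3.2.** *Assume (A1) and (A2). Then every infinite sequence $\{w_k\}$ generated by Algorithm 2.1 converges to a solution of (1), and $\lim_{k\to\infty}\|T(w_k)\|=0$.*

*Proof.* Fix $z\in S$. By Lemma 3.1, $E_k(z)$ is nonnegative and nonincreasing, so it converges. Thus $\{w_k\}$ is bounded by (10), and (11) gives
$$\|v_k-u_k\|\to0. \tag{13}$$
Choose an infinite set $K$ of indices along which $w_k$ converges to some point $w^*$. Then $w^*\in\Omega$, since $\Omega$ is closed and contains every $w_k$. By (4) we have $\|v_k-w_k\|\le1/k$, so $v_k\to w^*$ along $K$ as well.

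Suppose that $T(w^*)\ne0$. By (9), there is an $i$ with $\Phi(w^*,\zeta^i)>0$. For all large $k\in K$, continuity gives $\Phi(v_k,\zeta^i)>0$, and so $\theta_k\ge\zeta^i$. By Lemma 2.2, along these indices
$$\|v_k-u_k\|=\theta_k\|T(v_k)\|\ge\zeta^i\|T(v_k)\|\longrightarrow\zeta^i\|T(w^*)\|>0,$$
contradicting (13). Hence $w^*\in S$.

Now apply Lemma 3.1 with $z=w^*$. By the upper bound in (10), $E_k(w^*)\to0$ along $K$. Being nonincreasing, the whole sequence $E_k(w^*)$ tends to $0$. The lower bound in (10) then gives $w_k\to w^*$, and so $T(w_k)\to T(w^*)=0$. $\square$

Since Lipschitz mappings are continuous, Theorem 3.2 contains [5, Theorem 3.4]. The two remarks below are not needed for its proof.

**Remark 2.** The proof also shows that $T(v_k)\to0$ in an infinite run. Under (A1) and (A2), therefore, no run with $Tol>0$ is infinite.

Apart from meeting a stopping test, the algorithm of [5] can end in only one way: if $T(u_k)=0$ and $u_k\notin\Omega$, then $\eta_k$ is undefined. This happens, for instance, at $k=0$ when
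$$T(x,y)=(x,0),\qquad \Omega=\{(x,y):x=y\},\qquad w_{-1}=w_0=(1,1).$$
Requiring strict inequality in (7) forces $T(u_k)\ne0$ and so removes this possibility. Because (9) is strict, all the arguments above apply unchanged to that variant.

**Remark 3.** The proof avoids two steps of [5] that need further justification.

First, the proof of [5, Lemma 3.1] uses $\sum_k\alpha_k\|w_k-w_{k-1}\|<\infty$. This does not follow from (4) alone, which permits $\alpha_k=\alpha$ and $\|w_k-w_{k-1}\|=1/k$. Lemma 3.1 above requires only (4) of the inertial parameters.

Second, the lower bound for $\theta_k$ in [5, Lemma 3.2] depends on $\|p_k\|$, while the bound for $\|p_k\|$ in [5, Lemma 3.3] depends on that lower bound. Lemma 2.2 above removes this circularity.

## Conclusion

The three-term method of [5] is an inertial hyperplane projection method along the negative residual. For a continuous monotone mapping with a zero in $\Omega$, convergence of its infinite runs follows from the energy inequality (11) and the continuity of the line search test. This proves the main theorem of [5] for all the parameters allowed there, without Lipschitz continuity.
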